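# Minimax Dependence Weights for Naive Bayes: A Sharp Four-Fifths Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature weighting lets naive Bayes respond to dependence without modelling it. Which weights are right, and how much could a richer classifier gain? We answer both questions in the minimax sense. The dependence is arbitrary, and the task is constrained only by a lower bound on the average relevance of each feature. (i) For two Gaussian classes with any common correlation matrix, dimension and sample size $n$, one convex programme gives the best class separation that any learning algorithm can guarantee, to within $(2n)^{-1/2}$. Naive Bayes, weighted by the solution, guarantees $4/5$ of that value, and the constant is sharp. (ii) The programme leads to an effective number $m$ of independent features that the correlation eigenvalues do not determine. With $d$ features of unknown correlation, near-optimal weights can be learned from order $m\log d$ samples, and in high dimensions no classifier achieves a better rate. (iii) For discrete features with any joint law and any number of classes, suitably weighted naive Bayes has exactly the same worst-case log-loss gain as the Bayes classifier.

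**Keywords:** naive Bayes, feature weighting, minimax classification, effective dimension, mutual information

## Introduction

The naive Bayes (NB) classifier estimates one distribution per feature and class and multiplies the results. This makes it usable when features far outnumber samples, but evidence shared by several features is counted several times.

One remedy is to model the dependence, with a covariance matrix or a Bayesian network (Friedman et al. 1997). Another is to keep the product and attach exponents (Zaidi et al. 2013):

$$q_w(y\mid x)\;\propto\;\pi_y\prod_{i=1}^d p(x_i\mid y)^{w_i},\qquad w_i\ge 0. \tag{1}$$

Touza, Njomen Njamen and Guidedi (2026) propose to read the exponents off the dependence structure. Their classifier, ABD-NB, uses the harmonic rule $w_i\propto 1/(1+\gamma\sum_{j\ne i}D_{ij}^2)$, where $D$ measures within-class dependence. It then rescales the weights to a spectral effective dimension. They prove that this recovers the Bayes posterior when a feature is duplicated. Their work raises a general question: *under arbitrary dependence, how much of the benefit of modelling it can be obtained from exponents alone?*

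### Our proposal

Weights chosen before the task is seen should be judged by what they guarantee over a range of tasks. We fix the dependence structure and a lower bound on each feature's average relevance, and let an adversary choose everything else. The competitor is any learning algorithm, with full knowledge of the dependence.

This game has one constraint per feature, and hence one Lagrange multiplier per feature. We show that these multipliers are the right exponents in (1). We call the resulting classifier *minimax-weighted naive Bayes* (MW-NB).

### Contributions

- **The price of the naive architecture.** In the Gaussian model we determine the value of the game and prove that MW-NB attains $4/5$ of it (Theorem 1). No weights fixed in advance can improve this constant (Theorem 2). Theorem 3 is a version for ordinary worst-case error, with no averaging over tasks.
- **The cost of learning the weights.** We identify the effective dimension that governs the game (Lemma 4). We then find the minimax rate when the correlations are unknown and unstructured, and show that a tuning-free weighted NB attains it (Theorem 4).
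- **Exact optimality without Gaussianity.** For arbitrary discrete features, including those with higher-order dependence, weighted NB is exactly minimax in log-loss (Theorem 5).

### Organisation

After reviewing related work, we define the game and the weights. We then state and prove the results, and close with their scope.

## Related Work

### Optimality of naive Bayes

Domingos and Pazzani (1997) and Kuncheva (2006) exhibit dependent models in which NB still makes optimal decisions. Bickel and Levina (2004) bound its loss against Fisher's rule by the condition number of the correlation matrix. That bound degenerates as features become redundant.

The closest result to ours is due to Minsker, Ndaoud and Shen (2021). Under a Euclidean lower bound on the mean difference, they show that the unweighted averaging classifier attains the minimax error exponent up to unspecified absolute constants. After rescaling the features, this gives the order of magnitude of the value in our Theorem 3. It does not give the value itself, the loss of the naive rule, or a choice of weights. Ndaoud (2022) found the sharp signal-to-noise ratio for isotropic noise. Our use of a least favourable Gaussian prior follows Pinsker (1980).

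### Feature weights and effective dimension

Zaidi et al. (2013) fit the exponents to the labels, for example by conditional likelihood. Theorem 5(iii) gives that approach a minimax justification. Weights based on squared correlations are also used in genetics (Speed et al. 2012). The spectral dimension in ABD-NB is that of Li and Ji (2005). Our dimension is the programme of minimum trace factor analysis (Shapiro 1982), applied to the precision matrix when it exists.

### Information-theoretic classifiers

Grünwald and Dawid (2004) and Globerson and Tishby (2004) solve log-loss games with prescribed expectations. Our constraints are instead lower bounds on mutual informations. The objective behind Theorem 5 appears in the correlation explanation method of Ver Steeg and Galstyan (2014). They observed that its stationary points have the form (1) and that iterating (1) cannot decrease it. Lemma 5 uses the variational argument behind that monotonicity, which we turn into a guarantee for supervised prediction.

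## Background and Problem Formulation

### Setting and notation

Until Lemma 5, $Y$ is uniform on $\{-1,1\}$ and

$$X=Y\delta+\xi,\qquad \xi\sim\mathcal N(0,R),$$

with $\xi$ independent of $Y$. Here $R$ is any $d\times d$ correlation matrix, possibly singular. Write $R=LL^\top$, where $L$ has full column rank and rows $v_i^\top$. The vector $\delta$ is the *task*, and $\delta_i^2$ is the *relevance* of feature $i$.

From $n$ independent training pairs we form

$$\hat\delta=\frac1n\sum_{s=1}^n y^{(s)}x^{(s)}\sim\mathcal N(\delta,\nu R),\qquad \nu=1/n.$$

With $W=\operatorname{diag}(w)$, weighted NB predicts the sign of $\hat\delta^\top Wx$, breaking ties by a fair coin. Put $M_w=W^{1/2}RW^{1/2}$. It has the same non-zero eigenvalues as $A_w=\sum_i w_iv_iv_i^\top$. Matrix norms are operator norms, and $C$ denotes absolute constants.

A *learner* is any measurable, possibly randomised, map from training sets to classifiers. Write the test error of its output as $\Phi(-h)$, with $\Phi$ the standard normal distribution function. We call $\Delta=\max(h,0)$ the *separation*. The rule $\operatorname{sign}(\beta^\top x)$ has $h=\beta^\top\delta/\sqrt{\beta^\top R\beta}$, and therefore

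$$\Delta^2\;\ge\;J(\beta):=2\beta^\top\delta-\beta^\top R\beta. \tag{2}$$

This also holds when $\beta^\top R\beta=0$.

For $t\in(0,\infty)^d$, let $\mathcal P(t)$ be the set of all distributions $\Pi$ of $\delta$ with $\mathbb E_\Pi\delta_i^2\ge t_i$ for every $i$. The *guarantee* of a learner is

$$\mathcal S=\inf_{\Pi\in\mathcal P(t)}\big(\mathbb E\,\Delta^2\big)^{1/2},$$

where the expectation covers the task and the training. Let $\mathcal S(w)$ be the guarantee of weighted NB. Let $\mathcal S^*$ be the supremum of the guarantee over all learners, which may depend on $R$ and $t$.

### The accumulation pathology

Squared correlations can miss a great deal of redundancy. Take $k/2$ independent pairs of duplicates, and an independent block of $k$ features with common correlation $(k-1)^{-1/2}$. Every feature has $\sum_{j\ne i}R_{ij}^2=1$. Population-level ABD-NB with Pearson correlations thus gives equal weights, for every $\gamma$.

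At the known task $\delta=\tau\mathbf 1$, equal weights give

$$\Delta^2=\frac{4k\tau^2}{3+\sqrt{k-1}}\le4\tau^2\sqrt k .$$

Using only the pairs gives $\Delta^2=k\tau^2/2$. With $\tau=k^{-3/8}$, the first error tends to $1/2$ and the second to $0$.

### Design requirements

We want weights that (R1) carry a guarantee for every $R$, (R2) compete with every learner that has the same sample, and (R3) can be learned when $d\gg n$.

## The MW-NB Framework

### Stage 1: the evidence constraint

Call $w\ge0$ *feasible* if $M_w\preceq I$. This forces $w\in[0,1]^d$, and it limits a group of duplicates to total weight one. For a known task, (2) with $\beta=W\delta$ gives $\Delta^2\ge\sum_iw_i\delta_i^2$. Feasible weights therefore deliver at least the evidence that they count.

### Stage 2: the estimation penalty

**Definition 1. Minimax weights.** Let $g(a)=(1-\sqrt{1-a})^2$ on $[0,1]$, and set

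$$c(w)=\nu\operatorname{tr}g(M_w),\qquad V=\max_{w\text{ feasible}}\ \{w^\top t-c(w)\}. \tag{3}$$

MW-NB is (1) with exponents $\frac25w^*$, where $w^*$ is a maximiser. The factor $\frac25$ affects the probabilities but not the decisions.

Since $g(a)=a^2/4+O(a^3)$, the leading part of the penalty is $\frac{\nu}{4}\sum_{i,j}w_iw_jR_{ij}^2$. Squared correlations thus measure accumulated estimation noise. The constraint of Stage 1 is what controls double counting.

### Stage 3: unknown dependence

**Definition 2. Effective dimension.** $m(R)=\max\{\sum_iw_i: w\text{ feasible}\}$.

Let $\hat\Sigma$ and $\hat R$ be the sample covariance and correlation matrices of the vectors $y^{(s)}x^{(s)}$. *Plug-in MW-NB* takes the least-norm maximiser $\hat w$ in the definition of $m(\hat R)$. It predicts the sign of $\sum_i\hat w_i\hat\delta_ix_i/\hat\Sigma_{ii}$.

### Computational complexity

The matrix $A_w$ is linear in $w$, and $g(a)=2-a-2\sqrt{1-a}$ is convex. Hence (3) is a convex programme in $d$ variables, and Definition 2 is a semidefinite programme. Prediction costs $O(d)$.

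## Theoretical Analysis

We begin with three lemmas. Put $f(s)=s^2/(s+\nu)$ and $F(S)=\operatorname{tr}f(S)$ for $S\succeq0$.

**Lemma 1. Duality.** *Let $A_1,\dots,A_k$ be non-zero positive semi-definite matrices and $t_1,\dots,t_k>0$. Then*

$$\min_{\substack{S\succeq0\\ \operatorname{tr}(A_iS)\ge t_i\ \forall i}}F(S)\;=\;\max_{\substack{\alpha\ge0\\ \sum_i\alpha_iA_i\preceq I}}\Big\{\alpha^\top t-\nu\operatorname{tr}g\Big(\sum_i\alpha_iA_i\Big)\Big\}.$$

*If $k=1$, some minimiser is diagonal in an eigenbasis of $A_1$.*

*Proof.* The function $f$ is convex and tends to infinity, so $F$ is convex and the minimum is attained. A large multiple of $I$ is strictly feasible. By Lagrange duality the minimum equals

$$\max_{\alpha\ge0}\Big\{\alpha^\top t+\inf_{S\succeq0}[F(S)-\operatorname{tr}(AS)]\Big\},\qquad A=\sum_i\alpha_iA_i.$$

Work in an eigenbasis of $A$. Jensen's inequality gives $F(S)\ge\sum_jf(S_{jj})$, so $S$ may be replaced by its diagonal. The same replacement proves the last claim. For an eigenvalue $a$ of $A$,

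$$f(s)-as=(1-a)(s+\nu)+\frac{\nu^2}{s+\nu}-\nu(2-a).$$

The infimum over $s\ge0$ is $-\infty$ if $a>1$. If $a\le1$, it is $2\nu\sqrt{1-a}-\nu(2-a)=-\nu g(a)$. ∎

**Lemma 2. Regularity of an arbitrary classifier.** *Fix a classifier, and let $\Phi(-h(\delta))$ be its error on task $\delta$. There is an odd function $\psi$ with $|\psi|\le1$, depending only on the classifier, such that*

$$2\Phi(h(\delta))-1=\mathbb E\,\psi(\delta+\xi).$$

*The function $h$ is odd, and $h(\delta+L\theta)\le h(\delta)+\|\theta\|$ for all $\delta,\theta$.*

*Proof.* Let $\varphi(x)$ be the probability of answering $+1$ at $x$, and set $\psi(x)=\varphi(x)-\varphi(-x)$. The identity and the oddness follow from the symmetry of $\xi$.

Now $(1+\psi)/2$ is a test of $\mathcal N(\delta,R)$ with level $\Phi(h(\delta))$. Its power against $\mathcal N(\delta+L\theta,R)$ is $\Phi(h(\delta+L\theta))$. By the Neyman–Pearson lemma this is at most $\Phi(h(\delta)+\|\theta\|)$. ∎

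**Lemma 3. Two linear rules.** *Let $w$ be feasible, $M=M_w$, $u=W^{1/2}\delta$ and $\beta=W^{1/2}HW^{1/2}\hat\delta$. Take either*

$$H=(I+\sqrt{I-M})^{-1},\ \kappa=1,\qquad\text{or}\qquad H=\tfrac25I,\ \kappa=\tfrac{16}{25}.$$

*Then, for every $\delta$,*

$$\mathbb EJ(\beta)\ge\kappa\big(\|u\|^2-c(w)\big),\qquad \operatorname{Var}J(\beta)\le\nu\big(4\|u\|^2+2c(w)\big).$$

*Proof.* In law, $W^{1/2}\hat\delta=u+\sqrt\nu M^{1/2}z$ with $z$ standard normal. Since $H$ and $M$ commute,

$$J(\beta)=u^\top(2H-MH^2)u+2\sqrt\nu\,z^\top M^{1/2}H(I-MH)u-\nu\|MHz\|^2. \tag{4}$$

For the first rule, $MH=I-\sqrt{I-M}$. Hence $2H-MH^2=I$ and $\nu\operatorname{tr}[(MH)^2]=c(w)$.

For the second, $2H-MH^2\succeq(\frac45-\frac4{25})I=\frac{16}{25}I$. Since $g(a)\ge a^2/4$, we also have $\nu\operatorname{tr}[(MH)^2]\le\frac{16}{25}c(w)$. This proves the bound on the mean.

The two random terms in (4) are uncorrelated, and $0\preceq H,M\preceq I$. Their variances are at most $4\nu\|u\|^2$ and $2\nu^2\operatorname{tr}[(MH)^4]\le2\nu c(w)$. ∎

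**Theorem 1. The four-fifths theorem.** *For every $d$, $n$, $R$ and $t$,*

$$\sqrt V\le\mathcal S^*\le\sqrt V+\frac1{\sqrt{2n}},\qquad\qquad \mathcal S(w^*)\ge\frac45\sqrt V.$$

*In particular, $\mathcal S(w^*)\ge\frac45\big(\mathcal S^*-(2n)^{-1/2}\big)$.*

*Proof.* Apply Lemma 3 with $w=w^*$. Every $\Pi\in\mathcal P(t)$ has $\mathbb E\|u\|^2\ge t^\top w^*$, so (2) gives $\mathbb E\Delta^2\ge\kappa V$. The first rule shows that $\mathcal S^*\ge\sqrt V$. The second rule is MW-NB.

For the upper bound, apply Lemma 1 with $A_i=v_iv_i^\top$. It gives $S\succeq0$ with $v_i^\top Sv_i\ge t_i$ and $F(S)=V$. Let $\delta=L\theta$ with $\theta\sim\mathcal N(0,S)$. This distribution lies in $\mathcal P(t)$.

The training set is equivalent to the labels together with $n$ draws from $\mathcal N(\theta,I)$. The posterior of $\theta$ is therefore $\mathcal N(\mu,\Gamma)$, where

$$\Gamma=\nu S(S+\nu I)^{-1}\preceq\nu I,\qquad \mathbb E\|\mu\|^2=\operatorname{tr}(S-\Gamma)=F(S)=V.$$

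Condition on the training set and on the learner's randomness, so that the classifier is fixed. Write $\theta=\mu+\Gamma^{1/2}z$. By Lemma 2,

$$\Delta\le\|\mu\|+\max\{h(L\Gamma^{1/2}z),0\}.$$

The map $z\mapsto h(L\Gamma^{1/2}z)$ is odd and $\sqrt\nu$-Lipschitz. Its value is thus symmetrically distributed, with variance at most $\nu$ by the Gaussian Poincaré inequality. Its positive part has second moment at most $\nu/2$. Minkowski's inequality now gives $(\mathbb E\Delta^2)^{1/2}\le\sqrt V+\sqrt{\nu/2}$. ∎

**Remark 1.** The probabilities of MW-NB are controlled too. Its log-odds are $2\beta^\top x$. Since $\log(1+a^2)\le a$ for $a\ge0$, its log-loss is at most $\mathbb Ee^{-Y\beta^\top X}=e^{-J(\beta)/2}$. The geometric mean of the log-loss over tasks and training sets is therefore at most $e^{-8V/25}$.

**Theorem 2. Sharpness.** *For every $v>0$ there is a sequence of problems with $n\to\infty$, equicorrelated features and equal relevances, along which*

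$$\mathcal S^*\to\sqrt v\qquad\text{and}\qquad\sup_{w\ge0}\mathcal S(w)\to\tfrac45\sqrt v .$$

*Proof.* Put $T=8v/5$, $d=n^3$ and $\lambda=n\sqrt{2/(3T)}$. Let the common correlation be $\rho=(\lambda-1)/(d-1)$, and let $t_i=\tau^2=T\lambda/d$. Then $\rho$ and $\tau^2$ have order $n^{-2}$, and

$$\frac{\rho}{\tau^2}\to\frac1T,\qquad\frac{\nu}{d\tau^4}=\frac3{2T}. \tag{5}$$

For $w=\mathbf 1/\lambda$, the eigenvalues of $M_w$ are $1$ (once) and $(1-\rho)/\lambda$. So $w$ is feasible, $w^\top t=T$, and $c(w)=(1+o(1))\nu d/(4\lambda^2)\to3T/8$. Hence $\liminf V\ge5T/8=v$.

By Theorem 1, it remains to show that every sequence of weights has $\limsup\mathbb E\Delta^2\le2T/5=\frac{16}{25}v$ at the task $\delta=\tau\mathbf 1$. Normalise the weights to a probability vector $p$, and put

$$q=\sum_ip_i^2,\qquad a=\Big(\sum_ip_i\hat\delta_i\Big)^2,\qquad b=\sum_ip_i^2\hat\delta_i^2.$$

Then

$$\Delta^2\le\frac{\tau^2a}{\rho a+(1-\rho)b}\le\frac{\tau^2}\rho=O(1), \tag{6}$$

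so a bound in probability suffices. The sum $\sum_ip_i\hat\delta_i$ has mean $\tau$ and variance at most $\nu(\rho+q)$. After passing to a subsequence, one of two cases holds.

*Case 1: $qd$ is bounded.* Then $a/\tau^2\to1$ in probability. We can write $\hat\delta_i/\sqrt\nu=\sqrt{1-\rho}\,z_i+o_P(1)$, with independent standard normal $z_i$ and a remainder common to all $i$. Since $q\to0$, both $\sum_ip_i\hat\delta_i^2$ and $d^{-1}\sum_i\hat\delta_i^2$ equal $\nu(1+o_P(1))$. The inequality $p_i^2\ge2p_i/d-1/d^2$ then gives $b\ge(1-o_P(1))\nu/d$. By (5) and (6),

$$\Delta^2\le\Big(\frac1T+\frac3{2T}\Big)^{-1}+o_P(1)=\frac{2T}5+o_P(1).$$

*Case 2: $qd\to\infty$.* Each $\hat\delta_i$ is normal with variance $\nu$, so $\mathbb P(\hat\delta_i^2\le2\epsilon\nu)\le2\sqrt\epsilon$. If $b\le\epsilon\nu q$, such indices carry at least half of the sum $q$. Markov's inequality gives $\mathbb P(b\le\epsilon\nu q)\le4\sqrt\epsilon$, so $\nu q/b=O_P(1)$. Also $a=O_P(\tau^2+\nu q)$. By (5) and (6), $\Delta^2=O_P(1/(qd)+\tau^2)=o_P(1)$. ∎

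The same constant governs ordinary worst-case error.

**Theorem 3. Exact minimax error.** *For non-zero $w\ge0$ and $T>0$, let*

$$\Theta=\Big\{\delta:\sum_iw_i\delta_i^2\ge T\Big\},\qquad V_w=\max_{0\le\alpha\le1/\|M_w\|}\{\alpha T-c(\alpha w)\}.$$

*Let $n\to\infty$, with $d,R,w,T$ varying in any way such that $V_w\to v\in(0,\infty)$. Then the minimax expected error over $\Theta$, among all learners that know $R$, tends to $\Phi(-\sqrt v)$. The worst-case expected error of NB with weights $w$ is at most $\Phi(-\frac45\sqrt v)+o(1)$.*

*Proof.* Rescale $(w,T)$ so that $\alpha=1$ is a maximiser, and write $c=c(w)$.

*Upper bounds.* The function $\sqrt g$ is convex and vanishes at $0$, so $c(\alpha w)\le\alpha^2c$ for $\alpha<1$. Optimality gives $T-c\ge\alpha T-\alpha^2c$. Letting $\alpha\uparrow1$ yields $T\ge2c$, that is, $c\le V_w$.

For $\delta\in\Theta$, put $D=\|u\|^2-c\ge V_w$. Lemma 3 gives $\mathbb EJ\ge\kappa D$ and $\operatorname{Var}J\le10\nu D$. By Chebyshev's inequality,

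$$\mathbb P\big(J<(1-\epsilon)\kappa V_w\big)\le\frac{10\nu}{\epsilon^2\kappa^2V_w}\to0$$

uniformly on $\Theta$. By (2), the two rules have worst-case error at most $\Phi(-\sqrt{\kappa v})+o(1)$.

*Lower bound.* Choose coordinates in which $A_w=\operatorname{diag}(a_j)$, so that $0\le a_j\le1$. Lemma 1 with $k=1$ gives $s_j\ge0$ with $\sum_ja_js_j\ge T$ and $\sum_jf(s_j)=V_w$.

Fix $\epsilon>0$ and put $\sigma_j=(1+\epsilon)s_j$. Set $\theta_j=\sqrt{\sigma_j}$ if $\sigma_j>\sqrt\nu$, and otherwise draw $\theta_j\sim\mathcal N(0,\sigma_j)$ independently. Let $\delta=L\theta$.

The variable $Q=\sum_iw_i\delta_i^2=\sum_ja_j\theta_j^2$ has $\mathbb EQ\ge(1+\epsilon)T$ and $\operatorname{Var}Q\le2\sqrt\nu\,\mathbb EQ$. Since $T\ge V_w$, we get $\mathbb P(\delta\notin\Theta)\to0$.

The posterior is again Gaussian, say $\mathcal N(\mu,\Gamma)$. A random coordinate contributes $f(\sigma_j)$ to $\mathbb E\|\mu\|^2$. A fixed one contributes $\sigma_j\le(1+\sqrt\nu)f(\sigma_j)$. Hence

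$$\mathbb E\|\mu\|^2\le(1+\sqrt\nu)(1+\epsilon)^2V_w.$$

Given the training set, the whitened test point has law $\mathcal N(Y\mu,I+\Gamma)$ in class $Y$. Every classifier therefore errs with probability at least $\Phi(-\|\mu\|)$. The function $x\mapsto\Phi(-\sqrt x)$ is convex, so the worst error over $\Theta$ is at least $\Phi(-(1+\epsilon)\sqrt v)-o(1)$. Let $\epsilon\downarrow0$. ∎

With $w=\mathbf 1$, Theorem 3 applies to plain NB on $\{\|\delta\|^2\ge T\}$, with no condition on $R$. We next turn to requirement R3.

**Lemma 4. Properties of the effective dimension.** *(i) For $t=\tau^2\mathbf 1$, the Bayes classifier, which is told both $R$ and $\delta$, has guarantee exactly $\tau\sqrt{m(R)}$. (ii) The quantity $m$ is additive over uncorrelated blocks and unchanged by duplicating a feature. (iii) For every power of two $k$, there are $2k\times2k$ correlation matrices with the same eigenvalues, one with $m=k+1$ and one with $m\le2$.*

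*Proof.* (i) The Bayes separation is $\|\theta\|$ if $\delta=L\theta$, and infinite if $\delta$ is outside the range of $L$. Setting $S=\mathbb E\theta\theta^\top$, the squared guarantee is $\min\{\operatorname{tr}S:S\succeq0,\ v_i^\top Sv_i\ge\tau^2\}$. This programme is strictly feasible, and its dual has value $\tau^2m(R)$.

(ii) The constraint $M_w\preceq I$ splits over blocks. The matrix $A_w$ depends only on the total weight of a group of duplicates.

(iii) Let $R_1$ be the direct sum of $I_k$ and the $k\times k$ all-ones matrix, so that $m(R_1)=k+1$. Let $\Lambda$ be its diagonal matrix of eigenvalues, and let $U$ be a normalised Hadamard matrix. Then $R_2=U\Lambda U^\top$ has unit diagonal. Moreover $R_2\succeq kee^\top$ for a column $e$ of $U$, and $e_i^2=1/(2k)$. Hence $\|M_w\|\ge\frac12\sum_iw_i$. ∎

No formula in the eigenvalues, including the one used in ABD-NB, can therefore approximate $m(R)$ within a constant factor.

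**Theorem 4. Learning the weights.** *Let $t=\tau^2\mathbf 1$ and $n\ge2$.*

*(i) For every $R$, plug-in MW-NB has*

$$\mathcal S\;\ge\;\frac{\tau}{\sqrt{1+1/(n\tau^2)}}\left(\frac1{\sqrt{m(R)}}+C\sqrt{\frac{\log(2d)}n}\right)^{-1}.$$

*(ii) Let $m$ be a positive integer, $d\ge\max(2,m^5)$, $n\ge\log d$ and $n^{-1/2}\le\tau\le1$. For every learner that is not given $R$, there is an $R$ with $m(R)\ge m$ on which*

$$\mathcal S\le C\tau\sqrt{\min(m,\ n/\log d)}.$$

Thus plug-in MW-NB attains a fraction $1-o(1)$ of the Bayes guarantee once $n\gg m(R)\log(2d)+\tau^{-2}$. In the range of (ii), it is minimax up to a constant over all $R$ with $m(R)\ge m$.

*Proof of (i).* We use the matrix deviation inequality (Vershynin 2018, Theorem 9.1.1). For a matrix $G$ with $N$ rows and independent standard normal entries, a standard normal vector $z$ and a bounded set $\mathcal T$, it states that

$$\mathbb E\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt N\|x\|\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|z^\top x|.$$

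The matrix $\hat\Sigma$ is independent of $(\delta,\hat\delta)$. It has the law of $LG^\top GL^\top/N$ with $N=n-1$. Define

$$\varepsilon=\sup_{\|\beta\|_1\le1}\Big|\sqrt{\beta^\top\hat\Sigma\beta}-\sqrt{\beta^\top R\beta}\Big|.$$

Taking $\mathcal T=\{L^\top\beta:\|\beta\|_1\le1\}$ and using $\mathbb E\max_i|z^\top v_i|\le\sqrt{2\log(2d)}$, we get $\mathbb E\varepsilon\le C\sqrt{\log(2d)/n}$.

For a probability vector $p$, let $\ell(p)=\|M_p\|^{1/2}\le1$, and define $\hat\ell(p)$ likewise from $\hat\Sigma$. The minimum of $\ell$ is $\ell_*=m(R)^{-1/2}$. For every unit vector $e$ we have $\|\operatorname{diag}(p)^{1/2}e\|_1\le1$. Hence $|\hat\ell(p)-\ell(p)|\le\varepsilon$ for all $p$ simultaneously. Also $\hat\sigma(p):=(\sum_ip_i\hat\Sigma_{ii})^{1/2}$ lies in $[1-\varepsilon,1+\varepsilon]$.

The plug-in rule is weighted NB with the probability vector $\hat p_i\propto\hat w_i/\hat\Sigma_{ii}$, which minimises $\hat\ell/\hat\sigma$. If $\varepsilon\le1/2$, then

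$$\ell(\hat p)\le\varepsilon+\frac{1+\varepsilon}{1-\varepsilon}(\ell_*+\varepsilon)\le\ell_*+8\varepsilon.$$

If $\varepsilon>1/2$, the final bound holds trivially.

Condition on $\hat p=p$ and write $\ell=\ell(p)$. Since $\operatorname{tr}M_p=1$, we have $\operatorname{tr}(M_p^2)\le\ell^2$. Identity (4) with $w=p$ and $H=\alpha I$, for $0<\alpha\le\ell^{-2}$, gives under any $\Pi\in\mathcal P(t)$

$$\mathbb E[\Delta^2\mid\hat p]\ge(2\alpha-\alpha^2\ell^2)\tau^2-\alpha^2\ell^2\nu.$$

At $\alpha=\ell^{-2}\tau^2/(\tau^2+\nu)$ the right side is $\ell^{-2}\tau^4/(\tau^2+\nu)$. Finally, Jensen's inequality gives $\mathbb E\,\ell(\hat p)^{-2}\ge(\ell_*+8\mathbb E\varepsilon)^{-2}$.

*Proof of (ii).* On $m$ uncorrelated blocks of duplicates, Lemma 4 gives $\mathcal S\le\tau\sqrt m$. For the other bound we hide $m$ independent features among many correlated ones.

Put $\rho=\log d/(48n)\le1/48$ and $k=\lfloor d/m\rfloor$. Fix $m$ disjoint groups of $k$ features, and form a random set $B$ by picking one feature uniformly from each group. Under $R_B$, the features in $B$ are independent of everything else, and the others have common correlation $\rho$. Then $m(R_B)\ge m$. The task is $\delta=\tau\mathbf 1$.

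Let $h$ and $\psi$ belong to the learned classifier under $R_B$, and put $h_0=h(\tau\mathbf 1_B)$. The vector $\tau\mathbf 1-\tau\mathbf 1_B$ has Mahalanobis length at most $\tau/\sqrt\rho$. Lemma 2 gives

$$\Delta\le|h_0|+\tau/\sqrt\rho,\qquad|h_0|\le\tau\sqrt m\le\sqrt m. \tag{7}$$

The second bound implies $h_0^2\le Cm(2\Phi(h_0)-1)^2$. Let $U',U''$ be two further independent draws from $\mathcal N(\tau\mathbf 1_B,R_B)$. Averaging also over $B$, we obtain

$$\mathbb Eh_0^2\le Cm\,\mathbb E[\psi(U')\psi(U'')]. \tag{8}$$

Let $\mathbb P_1$ be the joint law of the $n$ vectors $y^{(s)}x^{(s)}$ and of $U',U''$. Let $\mathbb P_0$ be the corresponding law when $B$ is empty. The labels and the learner's randomness are independent of these vectors under both laws. Under $\mathbb P_0$, the vectors $U',U''$ are symmetric, independent of each other and independent of the training set. Since $\psi$ is odd, the expectation on the right of (8) vanishes under $\mathbb P_0$. By Pinsker's inequality, under $\mathbb P_1$ it is at most $\sqrt{2\operatorname{KL}(\mathbb P_1\|\mathbb P_0)}$.

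To bound this divergence, reveal the standard normal common factors $z_1,\dots,z_{n+2}$ of the $n+2$ vectors. This can only increase it. Given the factors and $B$, all coordinates are independent. After a common shift, a coordinate of vector $s$ has law $\mathcal N(\sqrt\rho z_s,1-\rho)$ outside $B$ and $\mathcal N(a_s,1)$ inside $B$. Here $a_s=0$ for $s\le n$, and $a_s=\tau$ for the last two vectors.

Under the first of these laws, the likelihood ratio has second moment

$$r_s=\frac{1-\rho}{\sqrt{1-2\rho}}\exp\frac{(a_s-\sqrt\rho z_s)^2}{1-2\rho}.$$

A further Gaussian integral gives

$$\mathbb Er_s=\frac{1-\rho}{\sqrt{1-4\rho}}\exp\frac{a_s^2}{1-4\rho}\le e^{3\rho+2a_s^2}.$$

Given the factors, the groups are independent under both laws. The likelihood ratio of one group is an average of $k$ ratios that, under $\mathbb P_0$, are independent with mean one and second moment $\prod_sr_s$. The $\chi^2$ divergence of a group, and hence its Kullback–Leibler divergence, is at most $k^{-1}\prod_sr_s$. Therefore

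$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le\frac mk\,e^{3\rho(n+2)+4\tau^2}\le2e^4m^2d^{-7/8}.$$

By (8), $\mathbb Eh_0^2\le Cm^2d^{-7/16}\le Cd^{-3/80}$. Since $n\tau^2\ge1$, this is at most $Cn\tau^2/\log d$. By (7), $\mathbb E\Delta^2\le Cn\tau^2/\log d$ on average over $B$, and so for some $B$. ∎

We now drop the Gaussian model. Let $X$ have any law $P$ on a product of finite sets. Feature $i$ takes $k_i$ values and has a positive marginal $P_i$. A *task* is now any conditional law of a label $Y\in\{1,\dots,K\}$ given $X$. The relevance of feature $i$ is $I_i=\operatorname{MI}(X_i;Y)$.

The *gain* of a predictor $q$ is its reduction in log-loss relative to the class prior:

$$\mathcal G(q)=\mathbb E\log\frac{q(Y\mid X)}{\pi_Y}.$$

The Bayes classifier has the largest gain, $\operatorname{MI}(X;Y)$. Define

$$\Omega(w)=\max_{\text{tasks}}\Big\{\sum_iw_iI_i-\operatorname{MI}(X;Y)\Big\}.$$

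**Lemma 5. Gain of weighted naive Bayes.** *Let $\hat q_w$ be (1), built from any distributions $\hat\pi$ and $\hat p_i(\cdot\mid y)$. Suppose that $D_0=\operatorname{KL}(\pi\|\hat\pi)$ and all $D_i=\sum_y\pi_y\operatorname{KL}(p_i(\cdot\mid y)\|\hat p_i(\cdot\mid y))$ are finite. Then*

$$\mathcal G(\hat q_w)\ge\sum_iw_i(I_i-D_i)-D_0-\Omega(w).$$

*Proof.* Omit features of weight zero. Put

$$\Lambda_i(x,y)=\log\frac{\hat p_i(x_i\mid y)}{P_i(x_i)},\qquad Z(x)=\sum_y\hat\pi_y\exp\Big(\sum_iw_i\Lambda_i(x,y)\Big).$$

The finiteness assumption makes $Z$ positive on the support of $P$. Expanding the gain gives

$$\mathcal G(\hat q_w)=\sum_iw_i(I_i-D_i)-D_0-\mathbb E\log Z(X). \tag{9}$$

For any task $\eta'$, with label $Y'$, non-negativity of divergence gives

$$\mathbb E\Lambda_i(X,Y')\le\operatorname{MI}(X_i;Y'),\qquad\mathbb E\log\frac{\eta'(Y'\mid X)}{\hat\pi_{Y'}}\ge\operatorname{MI}(X;Y'). \tag{10}$$

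The predictor $\hat q_w$ is itself a task. Draw $Y'$ from it. Then

$$\log Z(X)=\sum_iw_i\Lambda_i(X,Y')-\log\frac{\hat q_w(Y'\mid X)}{\hat\pi_{Y'}}.$$

By (10), $\mathbb E\log Z(X)\le\Omega(w)$. ∎

Let $\mathcal Q(t)$ be the set of distributions over tasks with $\mathbb EI_i\ge t_i$ for all $i$. The worst-case gain of the Bayes classifier is

$$\mathcal I(t)=\min_{\mathcal Q(t)}\mathbb E\operatorname{MI}(X;Y).$$

**Theorem 5. Exact minimaxity under arbitrary dependence.** *Let $t\in(0,\infty)^d$, and suppose that $\mathcal Q((1+\epsilon)t)$ is non-empty for some $\epsilon>0$.*

*(i) There is a single $w\ge0$, depending only on $P$, $K$ and $t$, such that*

$$\inf_{\mathcal Q(t)}\mathbb E\,\mathcal G(q_w)=\mathcal I(t)\qquad\text{and}\qquad w^\top t\le\epsilon^{-1}\log K.$$

*(ii) If the factors in (1) are estimated from $n$ examples with add-one smoothing, the same weights have worst-case expected gain at least*

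$$\mathcal I(t)-\frac{K\big(1+\sum_iw_i(k_i-1)\big)}{n+1}.$$

*(iii) If the weights are fitted to the task, no averaging is needed. For every single task,*

$$\sup_{w\ge0}\mathcal G(q_w)\ \ge\ \min\big\{\operatorname{MI}(X;Y'):\ \operatorname{MI}(X_i;Y')\ge I_i\ \text{for all }i\big\},$$

*where $Y'$ ranges over tasks with $K$ classes.*

*Proof.* (i) The attainable vectors $(\mathbb EI_1,\dots,\mathbb EI_d,\mathbb E\operatorname{MI}(X;Y))$ form a compact convex set, and the constraints are strictly feasible. Lagrange duality gives $w\ge0$ with

$$\mathcal I(t)=w^\top t-\Omega(w).$$

Lemma 5 with the true factors gives $\mathbb E\mathcal G(q_w)\ge\mathcal I(t)$ on $\mathcal Q(t)$. The infimum cannot be larger, because $\mathcal G\le\operatorname{MI}(X;Y)$.

A member of $\mathcal Q((1+\epsilon)t)$ shows that $\Omega(w)\ge(1+\epsilon)w^\top t-\log K$. Since $\mathcal I(t)\ge0$, the bound on $w^\top t$ follows.

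(ii) A binomial count $N_j\sim\operatorname{Bin}(N,p_j)$ satisfies $\mathbb E[p_j/(N_j+1)]\le1/(N+1)$. For the add-one estimate of a distribution on $k$ values, Jensen's inequality then gives the standard bound

$$\mathbb E\operatorname{KL}(p\|\hat p)\le\log\sum_jp_j^2\,\mathbb E\frac{N+k}{N_j+1}\le\log\frac{N+k}{N+1}\le\frac{k-1}{N+1}.$$

Hence $\mathbb ED_0\le K/(n+1)$. Applying the binomial inequality once more, to the class counts, gives $\mathbb ED_i\le K(k_i-1)/(n+1)$. Substitute these in Lemma 5.

(iii) Use the true factors. Let $\mathcal H$ be the set of tasks supported on pairs $(x,y)$ for which $\pi_y>0$ and every $\Lambda_i(x,y)$ is finite. It is compact and convex, and it contains the given task. For $w>0$, equation (9) and the Gibbs variational formula give

$$\mathcal G(q_w)=\min_{\eta'\in\mathcal H}\Big\{\mathbb E\log\frac{\eta'(Y'\mid X)}{\pi_{Y'}}+\sum_iw_i\big(I_i-\mathbb E\Lambda_i(X,Y')\big)\Big\}.$$

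The expression in braces is continuous and convex in $\eta'$, and affine in $w$. By the minimax theorem (Sion 1958), the supremum over $w>0$ can be taken inside the minimum.

The inner supremum is finite only if $\mathbb E\Lambda_i(X,Y')\ge I_i$ for all $i$, and it then equals the first term. By (10), such a task has $\operatorname{MI}(X_i;Y')\ge I_i$, and its first term is at least $\operatorname{MI}(X;Y')$. ∎

**Remark 2.** Theorem 5 covers dependence that no pairwise measure detects. Let $X_1,X_2$ be independent fair bits, $X_3=X_1\oplus X_2$ and $K=4$. Any two features determine $X$, so subadditivity of conditional entropy gives $\frac23\sum_iI_i\le\operatorname{MI}(X;Y)$. Equality holds for $Y=X$ and for constant $Y$. The weights $(\frac23,\frac23,\frac23)$ are therefore minimax for equal relevances, although the features are pairwise independent.

## Discussion

### What the theorems support

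When knowledge of the task consists of the relevance of individual features, exponents extract most of the guaranteed value of knowing the dependence. In log-loss, at the population level, they extract all of it. In the Gaussian model they give up at most one fifth of the separation, apart from the term $(2n)^{-1/2}$. This holds even when $nt_i\ll1$, so that no single effect can be detected.

### Limitations

The guarantees are worst-case. On a particular task, modelling the dependence can be far better than any weighted NB. Theorems 1–3 assume symmetric Gaussian classes with known variances. Theorem 2 concerns weights that do not depend on the training sample. The lower bound in Theorem 4 is proved only for $d\ge m^5$ and the stated range of $n$ and $\tau$. The weights in Theorem 5(i) depend on the full feature law, and we give no efficient algorithm for them. We report no experiments.

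### Practical guidance

If the correlations are available from a reference sample, programme (3) combines relevance, redundancy and sample size in one choice of weights. Otherwise the plug-in rule needs no tuning and no sparsity assumption. As a diagnostic of redundancy, $m(R)$ has a direct meaning: it is the number of independent features that would give the Bayes classifier the same guarantee.

## Conclusion

The exponents of naive Bayes can be taken to be the dual variables of the hardest classification problem consistent with the given feature relevances. With these exponents, the classifier is exactly minimax in log-loss under arbitrary discrete dependence. Under arbitrary Gaussian dependence it is minimax within the sharp factor $4/5$, up to a term of order $n^{-1/2}$. Two questions remain open here: whether the discrete weights can be approximated efficiently, and whether a universal constant survives when the classes have different covariance matrices.
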